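# The Excessive Gap Method for Anchored Wirelength Minimization Keeps Its $O(1/k^2)$ Rate with Arbitrarily Little Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract** The excessive gap method minimizes the sum of the Half-Perimeter Wire Length (HPWL) and a weighted squared distance to an anchor placement. Its duality gap is known to be $O(1/k^2)$ if the initial smoothing parameter is at least twice a Lipschitz constant of the dual gradient. We prove the same rate for every smaller parameter, including zero. The constant is the reciprocal of the anchor weight times a number that depends only on the netlist, and no nondegeneracy is assumed. This number is not explicit, and for a single net it is at least proportional to the number of pins. For almost every anchor, the placements themselves converge at the rate $O(\ln k/k^2)$. The proof also improves the rate of the optimistic Frank–Wolfe method from $O(1/k)$ to $O(1/k^2)$ for least squares problems over polytopes.

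**Keywords** VLSI · Global placement · Nonsmooth convex optimization · Excessive gap technique · Smoothing parameter · Frank–Wolfe method

## 1 Introduction

The smoothing and excessive gap techniques of Nesterov [10, 11] replace a maximum function by a smooth approximation, which is then sharpened at a controlled speed. Chen, Cui and Zhu [3] applied them to the problem

$$\min_x\ f(x)=\mathrm{HPWL}(x)+\lambda\|x-x_0^+\|^2,\qquad \mathrm{HPWL}(x)=\sum_{e\in E}\max_{i,j\in e}\{x^{(i)}-x^{(j)}\}. \tag{1.1}$$

Here $\mathcal N=(\{1,\dots,n\},E)$ is a netlist, the net $e$ has $n_e\ge2$ pins, $\lambda>0$, and $x_0^+$ is an anchor placement. Placers such as SimPL [7] solve many problems of this type with one netlist and changing anchors.

The algorithm of [3] uses step sizes $\tau_k=2/(k+3)$ and smoothing parameters $\mu_k=2\mu_0/((k+1)(k+2))$. The excessive gap argument bounds its duality gap by

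$$\mu_k\sum_{e\in E}\ln\big(n_e(n_e-1)\big), \tag{1.2}$$

provided that $\tau_k^2/(1-\tau_k)\le\mu_k/L$ at every step, where $L$ is a Lipschitz constant of the dual gradient. This condition is equivalent to $\mu_0\ge 2L$. In [3], $L$ is first estimated by $|E|^2/\lambda$ and then by $\Delta/\lambda$, where $\Delta$ is the largest degree of a cell. The value actually used in [3, Theorem 4.2] is $\mu_0=L$, which violates the condition at every step.

In this paper, we ask how much smoothing the rate $O(1/k^2)$ requires. The answer is that it requires none. We prove that

$$f(\bar x_k)-\Phi(\bar u_k)\le \frac{C(\mathcal N)}{\lambda(k+1)^2}\qquad\text{whenever } 0\le\mu_0\le 2\Delta/\lambda , \tag{1.3}$$

for every anchor and every $k$, where $\Phi$ is the dual function. In particular, the rate stated in [3] is correct, with another constant. For $\mu_0=0$ the algorithm has no parameter and computes no exponentials: it only finds the two extreme pins of each net. We do not obtain a useful numerical value of $C(\mathcal N)$.

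Several earlier results are related to (1.3). For $\mu_0=0$ the algorithm is a subgradient method, or dually a Frank–Wolfe method, and the general rate of such methods is $O(1/k)$ [1, 6]. The closest one is the optimistic Frank–Wolfe method of Martínez-Rubio and Pokutta [9]. They proved the rate $O(1/k)$ and observed a better order in experiments on polytopes. Wirth et al. [14, 15] obtained $O(1/k^2)$ for the ordinary Frank–Wolfe method with open-loop steps on polytopes, under conditions of strict complementarity type and with constants that depend on the solution. Sakabe [12] related accelerated gradient descent on unbounded smooth functions to dual norm minimization, with steps tied to the smoothness constant.

Other algorithms converge linearly on polyhedral problems of this kind, by using away steps [8] or projections [4]. Thus (1.3) is not a record for the complexity of (1.1). It shows that an accelerated method keeps its rate when its step-size condition is violated by an arbitrary factor, uniformly over all anchors, including degenerate ones. We know of no earlier result of this kind.

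Our proof does not use the excessive gap condition. We regard the iteration as the motion of a particle in a polyhedral potential. A fast crossing of a kink dissipates energy, in line with the interpretation of Nesterov's gradient correction as a damping term [13]. A slow crossing may create energy, and this may happen at every step. The main point is that a trajectory without fast crossings has an almost affine velocity. It follows that only a bounded amount of energy is created between iterations $T$ and $2T$.

The induction over sets of active vectors is in the spirit of the perceptron cycling theorem [2], which concerns a first-order recursion. For one two-pin net and $\mu_0=0$, our recursion is a damped version of the scalar second-order sigma-delta modulator, for which state bounds are known [5].

Section 2 recalls the algorithm and rewrites it. Section 3 bounds the creation of energy, and Sect. 4 derives the convergence rate. Section 5 treats the exact order of the gap and the convergence of the placements. Section 6 gives an example on the size of the constant.

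## 2 Notations and Basic Results

All norms are Euclidean, and all intervals are intervals of integers.

Let $A(e)$ be the matrix whose rows represent the linear forms $x^{(i)}-x^{(j)}$, where $i,j\in e$ and $i\ne j$. A dual variable $u=(u_e)_{e\in E}$ consists of one probability vector on the rows of each $A(e)$. Put

$$p(u)=\sum_{e}A(e)^{\mathrm T}u_e,\qquad x(u)=x_0^+-\frac{p(u)}{2\lambda},\qquad \Phi(u)=\langle p(u),x_0^+\rangle-\frac{\|p(u)\|^2}{4\lambda}.$$

These are the closed forms used in [3, Sect. 4], and they correspond to minimization over $\mathbb R^n$. If $x_0^+$ lies in the placement region $[0,W]^n$, then clipping a point to this region increases neither term of $f$. Hence the minimizer $x^*$ lies in the region, and our upper bounds also hold for the clipped iterates.

For $\mu>0$, let $u_\mu(x)$ be the dual variable whose block $e$ is proportional to the entrywise exponential of $A(e)x/\mu$. For $\mu=0$, let each block be any probability vector supported on the largest entries of $A(e)x$. In [3, Algorithm 1], the Bregman step multiplies $u_{\mu_k}(\bar x_k)$ by exponential factors, and the result is exactly $u_{\mu_{k+1}}(\bar x_{k+1})$. So that algorithm can be written as follows.

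**Algorithm 1**

*Initialization:* choose $\mu_0\ge0$, and set $\bar x_0=x_0^+$ and $\bar u_0=\tilde u_0=u_{\mu_0}(\bar x_0)$.

*Iterations:* for $k=0,1,\dots$, with $\tau_k=2/(k+3)$,

1. $\hat u_k=(1-\tau_k)\bar u_k+\tau_k\tilde u_k$;
2. $\bar x_{k+1}=(1-\tau_k)\bar x_k+\tau_kx(\hat u_k)$;
3. $\mu_{k+1}=(1-\tau_k)\mu_k$ and $\tilde u_{k+1}=u_{\mu_{k+1}}(\bar x_{k+1})$;
4. $\bar u_{k+1}=(1-\tau_k)\bar u_k+\tau_k\tilde u_{k+1}$.

Multiplying all coordinates and $\mu_0$ by $2\lambda$ reduces the problem to the case $\lambda=1/2$, and multiplies $f$ and $\Phi$ by $2\lambda$. We use this normalization in all proofs and write $b$ for the anchor.

Let $\mathcal A\subset\mathbb R^n$ be the set of all sums of one row from each $A(e)$. Regarding $\Phi$ as a function of $p=p(u)$, we have

$$f(x)=h(x)+\tfrac12\|x-b\|^2,\qquad h(x)=\max_{a\in\mathcal A}\langle a,x\rangle,\qquad \Phi(p)=\langle p,b\rangle-\tfrac12\|p\|^2 .$$

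The analysis applies to any nonempty finite set $\mathcal A$. The point $p^*=b-x^*$ is a convex combination of the vectors $a$ for which

$$\kappa_a:=h(x^*)-\langle a,x^*\rangle=\langle p^*-a,x^*\rangle\ge0$$

vanishes. Direct expansion gives

$$\begin{aligned} f(x)-f(x^*)&=h(x)-\langle p^*,x\rangle+\tfrac12\|x-x^*\|^2,\\ f(x^*)-\Phi(p)&=\langle p^*-p,x^*\rangle+\tfrac12\|p-p^*\|^2 .\end{aligned} \tag{2.1}$$

Put $t_k=(k+1)(k+2)/2$ and $\varepsilon_k=1/(k+1)$. Given probability vectors $\pi_k$ on $\mathcal A$ for $k\ge0$, and a point $y_0$, define

$$g_k=\sum_a\pi_{k,a}a,\quad p_k=\frac1{t_k}\sum_{j=0}^k(j+1)g_j,\quad \xi_k=(k+1)(b-p_k),\quad y_k=y_{k-1}+\xi_k\ \ (k\ge1).$$

Then

$$(1+\varepsilon_k)\xi_k=\xi_{k-1}-2(g_k-b). \tag{2.2}$$

The *slack* of $a$ and its increment are

$$\gamma_{k,a}=h(y_k)-\langle a,y_k\rangle\ge0,\qquad \delta_{k,a}=\gamma_{k,a}-\gamma_{k-1,a}.$$

We call the sequence *$M$-admissible* if $\|y_0-b\|\le M$ and, for all $a\in\mathcal A$,

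$$\pi_{k,a}\le M\exp(-\gamma_{k,a}/M)\qquad(k\ge0), \tag{2.3}$$

$$\max\{\pi_{k,a}\delta_{k,a},\,-\pi_{k-1,a}\delta_{k,a}\}\le M(\pi_{k,a}+\pi_{k-1,a})\qquad(k\ge1). \tag{2.4}$$

If the slack $\gamma_{k,a}$ is uniformly bounded whenever $\pi_{k,a}>0$, then (2.3) and (2.4) hold with an $M$ depending only on that bound.

**Lemma 2.1** *Let $\lambda=1/2$ and $0\le\mu_0\le\bar\mu$. Algorithm 1 generates an $M$-admissible sequence with $p_k=p(\bar u_k)$ and $\|t_k\bar x_k-y_k\|\le M$, where $M$ depends only on $\mathcal N$ and $\bar\mu$.*

*Proof* Draw one row of each $A(e)$ independently according to $\tilde u_k$, and let $\pi_k$ be the distribution of their sum. Then $g_k=p(\tilde u_k)$ and $p_k=p(\bar u_k)$. Put $y_0=b$ and $z_k=t_k\bar x_k$. Steps 1, 2 and 4 give

$$z_k-z_{k-1}=\xi_k+\theta_k(g_k-g_{k-1}),\qquad \theta_k=\frac{2(k+1)}{k+2}.$$

Since $\theta_k$ increases to 2, summation by parts gives $\|z_k-y_k\|\le2\operatorname{diam}\mathcal A$. So the slacks $\gamma'_{k,a}$ at $z_k$ differ from $\gamma_{k,a}$ by a bounded amount, and the same holds for their increments $\delta'_{k,a}$. If $\mu_0=0$, then $\pi_{k,a}>0$ implies $\gamma'_{k,a}=0$, and we are done.

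Let $\mu_0>0$. Since $\bar x_k/\mu_k=z_k/\mu_0$, the weight $\pi_{k,a}$ is proportional to $N_a\exp(-\gamma'_{k,a}/\mu_0)$, where $N_a$ counts the choices of rows with sum $a$. The normalizing sum lies between 1 and $N=\sum_aN_a$. Hence $\pi_{k,a}\le N\exp(-\gamma'_{k,a}/\bar\mu)$, which gives (2.3).

We also have $\pi_{k,a}\le N\pi_{k-1,a}\exp(-\delta'_{k,a}/\mu_0)$, so $\pi_{k,a}\delta'_{k,a}\le N\bar\mu\,\pi_{k-1,a}$. Exchanging $k$ and $k-1$ gives $-\pi_{k-1,a}\delta'_{k,a}\le N\bar\mu\,\pi_{k,a}$. These two inequalities imply (2.4). ∎

We now fix an $M$-admissible sequence. **Through the proof of Theorem 4.1, constants depend only on $\mathcal A$, on $M$, and on the parameters $K$ or $\Lambda$ when these occur. They never depend on $b$ or on the time.** We write

$$\pi(J,B)=\sum_{k\in J}\sum_{a\in B}\pi_{k,a}$$

and call it the *mass* of $B$ on $J$. We need four basic facts.

First, (2.3) implies

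$$\sum_a\pi_{k,a}\gamma_{k,a}=O(1). \tag{2.5}$$

Second, for a nonempty $B\subseteq\mathcal A$, let $\Pi_B$ be the orthogonal projection onto $\operatorname{span}(B-B)$. There are finitely many such sets, so

$$\|\Pi_Bx\|\le C\max_{a,c\in B}|\langle a-c,x\rangle|. \tag{2.6}$$

Third, $y_k=t_k(b+O(1))$, and hence $\gamma_{k,a}\ge t_k(h(b)-\langle a,b\rangle-C)$. Let

$$\mathcal A_0=\{a\in\mathcal A:h(b)-\langle a,b\rangle\le K_0\}.$$

By (2.3), a sufficiently large constant $K_0$ ensures that

$$\pi([0,\infty),\mathcal A\setminus\mathcal A_0)\le\tfrac12,\qquad |\langle a-c,b\rangle|\le K_0\quad(a,c\in\mathcal A_0). \tag{2.7}$$

Fourth, put $G(v,d)=\frac14(\|v-d\|^2+\|d\|^2)$. If two sequences satisfy $(1+\varepsilon_k)v_k=v_{k-1}-2d_k$, then substituting for $v_{k-1}$ gives

$$G(v_k,d_k)-G(v_{k-1},d_{k-1})=-\tfrac12\langle3d_k-d_{k-1},v_k\rangle-\tfrac12\|d_k-d_{k-1}\|^2-r_k, \tag{2.8}$$

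where

$$r_k=\Big(\frac{\varepsilon_k}2+\frac{\varepsilon_k^2}4\Big)\|v_k\|^2+\frac{\varepsilon_k}2\langle2d_k-d_{k-1},v_k\rangle .$$

## 3 Slacks and Energy

The energy created at step $k\ge1$ will be measured by

$$\sigma_k=\tfrac12\sum_a(3\pi_{k,a}-\pi_{k-1,a})\delta_{k,a}-\tfrac12\|g_k-g_{k-1}\|^2 . \tag{3.1}$$

We call the index $k$ *$\Lambda$-tame* if

$$\sum_a(\pi_{k,a}\gamma_{k-1,a}+\pi_{k-1,a}\gamma_{k,a})\le\Lambda .$$

This means that no kink is crossed quickly at step $k$. An interval is $\Lambda$-tame if all its indices are. By (2.5), there is a constant $C_0>0$ such that

$$\sigma_k\le C_0\ \text{ for all }k,\qquad \sigma_k\le C_0-\Lambda/2\ \text{ if $k$ is not $\Lambda$-tame.} \tag{3.2}$$

Throughout this section, $T\ge1$ is an integer and all intervals lie in $[T,2T]$.

### 3.1 Slacks on Tame Intervals

Define

$$s_k=\frac{t_k}T,\qquad Z_k=\frac{k+2}{2T}\,\xi_k,\qquad D_{k,a}=\frac{k+2}{2T}\,\delta_{k,a}.$$

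For $k\in[T,2T]$, the factor $(k+2)/(2T)$ is between $1/2$ and $2$, and $\omega_k:=s_k-s_{k-1}$ is between $1$ and $3$. Moreover,

$$Z_k-Z_{k-1}=\omega_k(b-g_k),\qquad D_{k,a}=D_{k,c}+\langle c-a,Z_k\rangle . \tag{3.3}$$

A sequence is *nearly affine* on an interval if it is within $O(1)$ of an affine function of $s_k$ there.

**Lemma 3.1** *Let $J=[j,l]$ and $\pi(J,\{a\})\ge3$. Suppose that $|D_{k,a}-\alpha_k|\le K$ on $J$, where $\alpha_k$ is affine in $s_k$. Then $D_{l,a}\ge-O(1)$ and $D_{j,a}\le O(1)$.*

*Proof* Suppose that $\alpha_l=-R$ with $R>192K$, and let $j<i<l$. If $\alpha_i\ge R/48$, then $\alpha_k\ge R/48$ on $[j,i]$. Since slacks are nonnegative,

$$\gamma_{i,a}\ge\sum_{k=j+1}^i\delta_{k,a}\ge\tfrac12(i-j)(R/48-K).$$

If $\alpha_i<R/48$, then $\alpha_k\le R/48-R(k-i)/(3(l-i))$ on $[i,l]$, and

$$\gamma_{i,a}\ge-\sum_{k=i+1}^l\delta_{k,a}\ge(l-i)(R/24-2K).$$

In both cases,

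$$\gamma_{i,a}\ge(R/96-2K)\min\{i-j,\,l-i\}. \tag{3.4}$$

If $R$ exceeds a suitable constant, (2.3) and (3.4) show that the interior indices of $J$ give $a$ a mass less than 1. The two endpoints give at most 2. This contradicts the hypothesis.

Now suppose that $\alpha_j=R>192K$. If $\alpha_i\le-R/48$, then $\alpha_k\le -R/48$ on $[i,l]$, and we sum $-\delta_{k,a}$ over $[i+1,l]$. Otherwise $\alpha_k\ge R(i-k)/(3(i-j))-R/48$ on $[j,i]$, and we sum $\delta_{k,a}$ over $[j,i]$. Both cases give (3.4) again, so $R$ is bounded. ∎

**Lemma 3.2** *On every $\Lambda$-tame interval $I$, the sequences $Z_k$ and $D_{k,a}$, $a\in\mathcal A_0$, are nearly affine.*

*Proof* We first show that

$$Z_k-s_kb\ \text{ and }\ D_{k,a}\ (a\in\mathcal A_0)\ \text{ have bounded increments on } I. \tag{3.5}$$

For the first sequence, this follows from (3.3). For the others, let $k,k+1\in I$. By (2.7), some $c\in\mathcal A_0$ has $\pi_{k,c}\ge1/(2|\mathcal A|)$. Tameness and (2.5) bound its slack at $k-1$, $k$ and $k+1$. So $D_{k,c}$ and $D_{k+1,c}$ are bounded, and (3.3) and (2.7) give (3.5).

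We prove the lemma under the additional hypothesis $\pi(I,\mathcal A\setminus B)\le\Lambda$, where $B\subseteq\mathcal A_0$. We use induction on $|B|$, for all $\Lambda\ge1$ simultaneously. By (2.7), the case $B=\mathcal A_0$ is the lemma. If $B=\emptyset$, then $|I|\le\Lambda$ and (3.5) suffices. Let $B\ne\emptyset$.

*Step 1: one-sided bounds.* Let $a\in B$ and $k\in I$. We claim that

$$\begin{aligned}\pi(I\cap[0,k],\{a\})\ge3&\ \Longrightarrow\ D_{k,a}\ge-O(1),\\ \pi(I\cap[k,\infty),\{a\})\ge3&\ \Longrightarrow\ D_{k,a}\le O(1).\end{aligned} \tag{3.6}$$

For the first implication, take the shortest interval $J\subseteq I$ ending at $k$ on which $a$ has mass at least 3. This mass is less than 4. So the induction hypothesis applies on $J$, with $B\setminus\{a\}$ and $\Lambda+4$, and Lemma 3.1 gives the bound. For the second implication, take the shortest such interval starting at $k$.

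*Step 2: phases.* The *core* at $k$ is the set of $a\in B$ that satisfy both hypotheses in (3.6). Each $a\in B$ belongs to the core on an interval of indices, possibly empty, and has mass less than 6 on the rest of $I$. Thus $I$ splits into at most $2|B|+1$ intervals, called *phases*, on each of which the core is constant. On a phase, the mass outside the core is at most $\Lambda+6|B|$.

A phase with empty core has bounded length, so the assertion holds on it by (3.5).

Consider a phase with core $S\ne\emptyset$. By (3.6), $D_{k,c}=O(1)$ for $c\in S$. Hence $\Pi_SZ_k=O(1)$ by (3.3) and (2.6). All vectors of $S$ have the same component orthogonal to $\operatorname{span}(S-S)$, and the mass outside $S$ is bounded. By (3.3), the orthogonal component of $Z_k$ is therefore nearly affine. So $Z_k$ is nearly affine on the phase, and so is each $D_{k,a}=D_{k,c}+\langle c-a,Z_k\rangle$.

*Step 3: joining phases.* Let $I_1=(j,m]$ and $I_2=(m,l]$ be unions of phases on each of which the assertion holds. We prove it on $I_1\cup I_2$. At most $2|B|$ applications of this step then complete the induction.

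Put $\ell=\min\{|I_1|,|I_2|\}$. Let $J_i$ be a longest phase in $I_i$, and let $S_i$ be its core. Then $|J_i|\ge|I_i|/(2|B|+1)$. If some $S_i$ is empty or some $J_i$ is a single index, then $\ell=O(1)$ and (3.5) suffices. Assume that this is not the case.

For $c\in S_i$, the sequence $D_{k,c}$ is bounded on $J_i$ and nearly affine on $I_i$. Hence it is bounded on $I_i$.

Next, the difference quotient of $Z_k$ with respect to $s_k$ between the ends of $J_i$ is within $O(1/|J_i|)$ of $b-\operatorname{conv}S_i$, by (3.3). Since $Z_k$ is nearly affine on $I_i$, there are points $q_i\in\operatorname{conv}S_i$ with

$$Z_k=Z_m+(s_k-s_m)(b-q_i)+O(1)\qquad(k\in I_i,\ i=1,2). \tag{3.7}$$

Take any $c_1\in S_1$ and $c_2\in S_2$, and put

$$\varphi_k=\langle c_1-c_2,Z_k\rangle=D_{k,c_2}-D_{k,c_1},\qquad \beta_i=\langle c_1-c_2,b-q_i\rangle .$$

By (3.5), $\varphi_m=O(1)$. By (3.6), $D_{k,c_1}\ge-O(1)$ on $I_2$ and $D_{k,c_2}\le O(1)$ on $I_1$. So $\varphi_k\le O(1)$ on both intervals. Evaluating (3.7) at the two outer endpoints gives

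$$\beta_1\ge-C/\ell,\qquad\beta_2\le C/\ell . \tag{3.8}$$

Therefore $\langle c_1-c_2,q_1-q_2\rangle=\beta_2-\beta_1\le2C/\ell$ for all such $c_1,c_2$.

The vector $q_1-q_2$ lies in the cone generated by $S_1-S_2$. By Carathéodory's theorem, it is a nonnegative combination of linearly independent vectors of $S_1-S_2$. Since $\mathcal A-\mathcal A$ has finitely many subsets, the sum of the coefficients is $O(\|q_1-q_2\|)$. Taking the inner product with $q_1-q_2$ gives $\|q_1-q_2\|^2\le O(\|q_1-q_2\|/\ell)$, that is,

$$\|q_1-q_2\|=O(1/\ell).$$

Thus formula (3.7) for the longer interval also holds on the shorter one, and $Z_k$ is nearly affine on the union.

Moreover, $\beta_1-\beta_2=O(1/\ell)$, so (3.8) gives $\beta_1,\beta_2=O(1/\ell)$. Hence $\varphi_k$ is bounded on the shorter interval. If $I_i$ is the longer interval, it follows that $D_{k,c_i}$ is bounded on the union. By (3.3), every $D_{k,a}$ is nearly affine there. ∎

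### 3.2 Bounded Creation of Energy

**Lemma 3.3** *There is a constant $C$ such that $\sum_{k\in I}\sigma_k\le C$ for every $T\ge1$ and every interval $I\subseteq[T,2T]$.*

*Proof* We show by induction on $|B|$ that, for $B\subseteq\mathcal A_0$,

$$\sum_{k\in I}\sigma_k\le C\,\big(1+\pi(I,\mathcal A\setminus B)\big). \tag{3.9}$$

The case $B=\emptyset$ follows from (3.2), and the case $B=\mathcal A_0$ gives the lemma by (2.7).

Let $B\neq\emptyset$. We can cut $I$ into at most $1+\pi(I,\mathcal A\setminus B)$ intervals, on each of which the mass outside $B$ is at most 2. So we assume $\pi(I,\mathcal A\setminus B)\le2$ and prove a constant bound. By the induction hypothesis, there is $C_1>0$ such that

$$\sum_{k\in J}\sigma_k\le C_1\quad\text{for every interval $J\subseteq I$ on which some $a\in B$ has mass below 4.} \tag{3.10}$$

Write $\Pi=\Pi_B$, and let $q$ be the orthogonal projection of $b$ onto the affine hull of $B$. By (2.6) and (2.7), $\Pi b=O(1)$. Put

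$$\psi_k=h(y_k)-\langle q,y_k\rangle,\qquad d'_k=\Pi(g_k-b),\qquad P_k=\psi_k+G(\Pi\xi_k,d'_k),$$

and let $m_k=\sum_{a\notin B}(\pi_{k,a}+\pi_{k-1,a})$. Then $d'_k=O(1)$ and $\sum_{k\in I}(m_k+\varepsilon_k)\le6$. For $a\in B$ we have $a-q=\Pi(a-b)$, so

$$\psi_k=\gamma_{k,a}+\langle\Pi(a-b),y_k\rangle . \tag{3.11}$$

*Step 1: a telescoping estimate.* Suppose that $|\delta_{k,a}|\le K$ for all $a\in B$. Then $\Pi\xi_k=O(1)$ by (2.6), and $\psi_k-\psi_{k-1}=O(1)$ by (3.11).

By (2.4), the terms of (3.1) with $a\notin B$ contribute at most $2Mm_k$. By (3.11), those with $a\in B$ contribute

$$\psi_k-\psi_{k-1}-\tfrac12\langle3d'_k-d'_{k-1},\Pi\xi_k\rangle+O(m_k).$$

Also $\|g_k-g_{k-1}\|\ge\|d'_k-d'_{k-1}\|$. By (2.2), identity (2.8) applies to $(\Pi\xi_k,d'_k)$, with $r_k=O(\varepsilon_k)$. Hence

$$\sigma_k\le P_k-P_{k-1}+C(K)(m_k+\varepsilon_k). \tag{3.12}$$

*Step 2: quiet indices.* Fix $\Lambda=2(C_0+4C_1)$. Call an interval *full* if every $a\in B$ has mass at least 3 on it. We claim that there is a constant $K_1$ with the following property. If $J_1,J_2,J_3\subseteq I$ are consecutive, full and $\Lambda$-tame, then some $k\in J_2$ satisfies

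$$k\text{ is $\Lambda$-tame},\qquad|\psi_k|\le K_1,\qquad|\delta_{k,a}|\le K_1\quad(a\in B). \tag{3.13}$$

Indeed, apply Lemma 3.2 to $J_1\cup J_2\cup J_3$, and then Lemma 3.1 on both sides of each $k\in J_2$. This gives $\delta_{k,a}=O(1)$ for $k\in J_2$ and $a\in B$. Consequently $\Pi\xi_k$, $\Pi Z_k$, $\Pi Z_{k-1}$ and $\psi_k-\psi_{k-1}$ are bounded for $k\in J_2$.

Let $\ell=|J_2|$. Each $a\in B$ has weight at least $3/\ell$ at some index of $J_2$, where its slack is $O(1+\ln\ell)$ by (2.3). So $\gamma_{k,a}$ for $a\in B$, $\Pi y_k$ and $\psi_k$ are all $O(\ell)$ on $J_2$. Multiply (3.11) by $\pi_{k,a}$, sum over $a\in B$, and use (2.5). We get

$$\psi_k=\langle d'_k,\Pi y_k\rangle+O(1+\ell m_k).$$

Since $\omega_kd'_k=-\Pi(Z_k-Z_{k-1})$, summation by parts gives $\sum_{k\in J_2}\omega_k\psi_k=O(\ell)$. Thus $\psi_k$ has a bounded weighted mean and bounded increments on $J_2$. It is therefore bounded at some index, which proves the claim.

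Call an index *quiet* if it satisfies (3.13). There is a constant $C_2$ with $|P_k|\le C_2$ at all quiet indices.

*Step 3: intervals without quiet indices.* Let $J\subseteq I$ be an interval with no quiet index. From left to right, cut $J$ into shortest full intervals and a remainder that is not full. Inequality (3.10) applies to each of these parts and to their subintervals.

Group the full intervals into consecutive triples. By Step 2, each triple contains an index that is not $\Lambda$-tame, and there $\sigma_k\le-4C_1$ by (3.2). Removing this index leaves at most four intervals covered by (3.10). So the sum over the triple is at most zero. At most three parts of $J$ belong to no triple. Hence

$$\sum_{k\in J}\sigma_k\le3C_1 . \tag{3.14}$$

*Step 4: summation.* Let $j<l$ be consecutive quiet indices of $I$. We claim that

$$\sum_{j<k\le l}\sigma_k\le P_l-P_j+C_3\sum_{j<k\le l}(m_k+\varepsilon_k). \tag{3.15}$$

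Put $\Lambda'=2(2C_0+6C_1+2C_2)\ge\Lambda$. Suppose first that some index of $[j,l]$ is not $\Lambda'$-tame. It lies strictly between $j$ and $l$. By (3.2) and (3.14), the left side of (3.15) is then at most

$$(C_0-\Lambda'/2)+6C_1+C_0=-2C_2\le P_l-P_j .$$

Otherwise $[j,l]$ is $\Lambda'$-tame. For $a\in B$, the sequence $D_{k,a}$ is nearly affine there by Lemma 3.2, and it is bounded at both ends. So it is bounded throughout, and (3.12) gives (3.15).

If $I$ has no quiet index, (3.14) completes the proof. Otherwise, add (3.15) over all consecutive pairs of quiet indices. Use (3.2) at the first quiet index and (3.14) on the two end parts of $I$. This gives

$$\sum_{k\in I}\sigma_k\le C_0+6C_1+2C_2+6C_3 ,$$

and (3.9) follows. ∎

## 4 Convergence of the Algorithm

Define

$$d_k=g_k-p^*,\quad v_k=(k+1)(p^*-p_k),\quad w_k=y_k-t_kx^*,\quad V_k=h(y_k)-\langle p^*,y_k\rangle\ge0,$$

and let $\bar\kappa_k=-\langle d_k,x^*\rangle=\sum_a\pi_{k,a}\kappa_a\ge0$. Then $d_k=O(1)$, $w_0=O(1)$, and

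$$\xi_k=v_k+(k+1)x^*,\qquad w_k-w_{k-1}=v_k,\qquad(1+\varepsilon_k)v_k=v_{k-1}-2d_k . \tag{4.1}$$

**Theorem 4.1** *There is a constant $C=C(\mathcal A,M)$ such that, for every $b$, every $M$-admissible sequence and every $k\ge0$,*

$$V_k\le C,\qquad\|v_k\|\le C,\qquad\sum_{j=0}^\infty(j+1)\bar\kappa_j\le C .$$

*Moreover, $f(x)-\Phi(p_k)\le C/(k+1)^2$ whenever $\|t_kx-y_k\|\le M$.*

*Proof* Consider the energy

$$\mathcal E_k=V_k+G(v_k,d_k)+\tfrac12(k+2)\bar\kappa_k .$$

Its three terms are nonnegative, and $\|v_k\|^2\le8\mathcal E_k$. Since $\delta_{k,a}=V_k-V_{k-1}-\langle a-p^*,\xi_k\rangle$, equations (3.1), (2.8) and (4.1) give

$$\mathcal E_k-\mathcal E_{k-1}=\sigma_k-r_k-(k+\tfrac12)\bar\kappa_k .$$

We have $r_k\ge\varepsilon_k\|v_k\|^2/4-O(\varepsilon_k)$. So Lemma 3.3 implies

$$\mathcal E_l+\tfrac14\sum_{i<k\le l}\varepsilon_k\|v_k\|^2\le\mathcal E_i+O(1)\qquad(\lfloor l/2\rfloor\le i\le l). \tag{4.2}$$

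By (2.5), $V_k\le\langle d_k,y_k\rangle+O(1)=\langle d_k,w_k\rangle-t_k\bar\kappa_k+O(1)$. Since $t_k\ge(k+2)/2$,

$$\mathcal E_k\le\langle d_k,w_k\rangle+O(1+\|v_k\|^2). \tag{4.3}$$

In particular, $\mathcal E_k=O(1)$ for $k\le12$.

*Step 1: the energy is bounded.* It suffices to bound $Y=\mathcal E_l$ when $l>12$ and $\mathcal E_l=\max_{k\le l}\mathcal E_k\ge1$. For $k\le l$ we then have $v_k=O(\sqrt Y)$ and $w_k=O(l\sqrt Y)$. Put $J=(\lfloor l/2\rfloor,l]$. By (4.2) and the maximality of $Y$,

$$\sum_{k\in J}\|v_k\|^2=O(l),\qquad\mathcal E_k\ge Y-O(1)\quad(k\in J).$$

Choose $i$ in the first third of $J$ and $j$ in the last third with $v_i,v_j=O(1)$. By (4.1),

$$2\sum_{i<k\le j}\langle d_k,w_k\rangle=\langle v_i,w_i\rangle-\langle v_j,w_j\rangle+\sum_{i<k\le j}\big(\langle v_{k-1},v_k\rangle-\varepsilon_k\langle v_k,w_k\rangle\big).$$

The right side is $O(l\sqrt Y)$, because $\sum_{k\in J}\varepsilon_k\|v_k\|=O(1)$. Summing (4.3) over $(i,j]$ now gives $(j-i)(Y-O(1))\le O(l\sqrt Y)$. Since $j-i$ is at least a constant multiple of $l$, we obtain $Y=O(1)$. Thus $V_k$ and $v_k$ are bounded, and $w_k=O(k+1)$.

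*Step 2: the series is bounded.* By Step 1, there is a constant $C'\ge1$ with

$$\gamma_{j,a}\ge t_j\kappa_a-C'(j+1). \tag{4.4}$$

For $T=1,2,4,\dots$, put

$$J_T=\{j:T\le j+1<2T\},\qquad B_T=\{a:T\kappa_a\le4C'\}.$$

If $j\in J_T$ and $a\notin B_T$, then $\gamma_{j,a}\ge T^2\kappa_a/4\ge(T+\kappa_a)/8$. By (2.3), $(1+\kappa_a)\pi_{j,a}=O(e^{-T/(8M)})$ for such $j$ and $a$.

The convex hull of $B_T$ contains $p^*$. So $\kappa_a=\langle p^*-a,\Pi_{B_T}x^*\rangle$ for $a\in B_T$. Also $\|\Pi_{B_T}x^*\|\le C\max_{a\in B_T}\kappa_a$ by (2.6). Hence

$$\bar\kappa_j=-\langle d_j,\Pi_{B_T}x^*\rangle+O(e^{-T/(8M)})\qquad(j\in J_T).$$

Since $\sum_{j\le k}(j+1)d_j=-\frac12(k+2)v_k=O(k+1)$, it follows that

$$\sum_{j\in J_T}(j+1)\bar\kappa_j\le C\sum_{a\in B_T}T\kappa_a+O(T^2e^{-T/(8M)}).$$

For a fixed $a$, the numbers $T\kappa_a$ that do not exceed $4C'$ have sum at most $8C'$. Summation over $T$ therefore bounds the series.

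*Step 3: the duality gap.* If $\|t_kx-y_k\|\le M$, then (2.1) and the homogeneity of $h$ give

$$f(x)-f(x^*)\le\frac{V_k+O(1)}{t_k}+\frac{(\|w_k\|+M)^2}{2t_k^2},$$

$$f(x^*)-\Phi(p_k)=\frac1{t_k}\sum_{j=0}^k(j+1)\bar\kappa_j+\frac{\|v_k\|^2}{2(k+1)^2}. \tag{4.5}$$

Both right sides are $O(1/(k+1)^2)$. ∎

**Theorem 4.2** *For every netlist $\mathcal N$ and every $\bar\mu\ge0$, there is a constant $C(\mathcal N,\bar\mu)$ with the following property. For all $\lambda>0$, all $x_0^+\in\mathbb R^n$ and all $0\le\mu_0\le\bar\mu/\lambda$, the iterates of Algorithm 1 satisfy*

$$0\le f(\bar x_k)-\Phi(\bar u_k)\le\frac{C(\mathcal N,\bar\mu)}{\lambda(k+1)^2}\qquad(k\ge0).$$

*When $\mu_0=0$, ties may be broken arbitrarily at each iteration.*

*Proof* After the normalization of Sect. 2, the initial smoothing parameter is $2\lambda\mu_0\le2\bar\mu$. Apply Lemma 2.1 and Theorem 4.1, and divide the gap by $2\lambda$. ∎

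The choice $\bar\mu=2\Delta$ gives (1.3).

Theorem 4.1 also applies to the optimistic Frank–Wolfe method [9, Algorithm 2], in its follow-the-leader form without a regularizer or an optional descent step. To minimize $F$ over a polytope $Q$, that method starts from $x_0\in Q$ and sets, for $k\ge1$,

$$c_k\in\arg\min_{c\in Q}\Big\langle\sum_{j=1}^{k-1}j\nabla F(x_j)+k\nabla F(x_{k-1}),\,c\Big\rangle,\qquad x_k=\frac{k-1}{k+1}x_{k-1}+\frac2{k+1}c_k .$$

**Corollary 4.3** *Let $F(x)=\frac12\|Hx-b\|^2$, where $H$ is any matrix. Then $F(x_k)-\min_QF\le C/k^2$, where $C$ depends only on the polytope $HQ$.*

*Proof* Let $\mathcal A$ be the vertex set of $HQ$. Put $g_k=Hc_{k+1}$, $p_k=Hx_{k+1}$, $p_{-1}=Hx_0$ and $y_0=b-p_0$. Then $g_k$ maximizes over $HQ$ the inner product with

$$y_k+(k+1)(p_k-p_{k-1}),$$

and the second term has norm at most $2\operatorname{diam}\mathcal A$. So $g_k$ is a convex combination of vertices of bounded slack, and the sequence is admissible. Finally, $F(x_{k+1})-\min_QF=\Phi(p^*)-\Phi(p_k)$, which is bounded by Theorem 4.1. ∎

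## 5 Exact Orders of Convergence

Strong convexity and Theorem 4.2 give only $\|\bar x_k-x^*\|=O(1/k)$. For almost every anchor, the bound on the energy gives much more. In this section, constants may depend on the instance and on the run.

**Theorem 5.1** *Fix $\mathcal N$ and $\lambda>0$.*

*(i) If $\mu_0>0$ and $\mathrm{HPWL}(x^*)>0$, then $f(\bar x_k)-\Phi(\bar u_k)=\Theta(1/k^2)$.*

*(ii) For every anchor outside a finite union of hyperplanes, and every $\mu_0\ge0$, there is a vector $\eta$ such that*

$$\bar x_k=x^*+\eta\,\frac{\ln k}{k^2}+O\Big(\frac1{k^2}\Big).$$

*Under the hypotheses of (i), $\eta\ne0$.*

*Proof* (i) Since $\mathcal A=-\mathcal A$, some $a$ has $\kappa_a=2h(x^*)>0$. All weights are positive when $\mu_0>0$, so $\bar\kappa_0>0$. By (4.5), the gap is at least $\bar\kappa_0/t_k$. The upper bound is Theorem 4.2.

(ii) Let $F$ be the face of $\operatorname{conv}\mathcal A$ that contains $p^*$ in its relative interior. Then $x^*$ lies in the normal cone of $F$. The sum of a face and the relative boundary of its normal cone is a finite union of polyhedra of dimension less than $n$. So, for $b=p^*+x^*$ outside finitely many hyperplanes, $x^*$ lies in the relative interior of that cone. In this case $F=\operatorname{conv}B$, where $B=\{a:\kappa_a=0\}$.

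Write $\Pi=\Pi_B$, and let $\Pi^\perp$ be the complementary projection. Since $p^*$ is in the relative interior of $F$, there is $c>0$ with

$$V_k\ge\max_{a\in B}\langle a-p^*,w_k\rangle\ge c\|\Pi w_k\| .$$

Thus $\Pi w_k=O(1)$ by Theorem 4.1.

For $a\in B$ we have $\Pi^\perp(a-p^*)=0$. For $a\notin B$, (4.4) and (2.3) show that $\pi_{j,a}$ decreases faster than any power of $j$. So the series

$$\zeta=\sum_{j\ge0}(j+1)\Pi^\perp d_j$$

converges, and $\Pi^\perp v_k=-2\zeta/(k+2)$ up to a summable error. Hence $w_k=-2\zeta\ln k+O(1)$. By Lemma 2.1, $\bar x_k=x^*+(w_k+O(1))/t_k$, which gives the expansion with $\eta=-4\zeta$.

Finally, $\Pi x^*=0$, so $\langle\zeta,x^*\rangle=-\sum_j(j+1)\bar\kappa_j$. This is negative under the hypotheses of (i). ∎

## 6 An Example

Smoothing is not needed for the rate, but it can improve the constant greatly. We show this by the usual sparsity argument for Frank–Wolfe methods [6].

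Let the netlist consist of one net with $n$ pins, where $4$ divides $n$, and let $\lambda=1/2$. Let $\chi\in\{1,-1\}^n$ have $n/2$ entries of each sign, and take $b=(1+2/n)\chi$. Then $x^*=\chi$ and $p^*=2\chi/n$.

Run Algorithm 1 with $\mu_0=0$, choosing one pair of extreme pins at each step. At $k=n/4-1$, the vector $p_k$ has at least $n/2$ zero entries. By (2.1),

$$f(\bar x_k)-\Phi(\bar u_k)\ge\tfrac12\|p_k-p^*\|^2\ge\frac1n .$$

So the constant in (1.3) satisfies $C(\mathcal N)\ge n/32$. By comparison, for $\mu_0=2L=2/\lambda$, the bound (1.2) gives the constant $4\ln(n(n-1))$. The diameter of $\mathcal A$ is $2\sqrt2$ for every $n$. Hence the constant in Theorem 4.1 cannot be bounded in terms of this diameter and $M$ alone.

The constants in Sect. 3 come from nested inductions over subsets of $\mathcal A$, and they are far too large to predict running times. It remains open whether $C(\mathcal N)$ is bounded by a polynomial in the number of pins.
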